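# A pointwise proof of the partial order theorem for classifiers

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bayes classifier; classification error rate; cross-study validation; partial order; receiver operating characteristic.

*MSC 2010:* Primary 62C05; secondary 62H30.

*Abstract:* Chang's partial order theorem says that a classifier whose pairwise rankings of the classes agree better with those of the Bayes rule cannot have a larger error rate. We prove it in three sentences, for any number of classes and with arbitrary ties, by applying the hypothesis to the two predicted labels and integrating once. The inequality being integrated turns out to be equivalent to the hypothesis. We also give short, independent proofs of the companion theorems on cross-study validation and on receiver operating characteristic (ROC) curves.

## 1. INTRODUCTION

The optimality of the Bayes rule does not tell us which of two suboptimal classifiers is better. Chang (2020) gave a sufficient condition in terms of how the two classifiers rank pairs of classes. This *partial order theorem* is the main result of that paper. It is used there to study outliers and labeling errors, and to extend a two-class cross-validation inequality of Chang & Geman (2015) to $m$ classes.

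The only earlier proof of the theorem known to us is Chang's. It divides the sample space into $m^3$ cells, according to the decisions of the two classifiers and of the Bayes rule. It then expands the two error rates into quadruple sums, cancels their common terms, and reindexes what is left so that the remaining terms can be paired. Finally, it determines the sign of each pair.

Here we compare the probabilities of *correct* classification. At each observation a classifier can be wrong in $m-1$ ways but right in only one, so each of these probabilities is a single integral. The hypothesis orders the two integrands directly. The partition, the sums, the cancellation and the reindexing are all unnecessary, and the Bayes classifier itself is never used.

Both ingredients have precedents. The formula for the probability of correct classification is the standard route to Bayes optimality (Devroye, Györfi, & Lugosi, 1996, Chapter 2; Duda, Hart, & Stork, 2001, Chapter 2). The comparison of the two predicted labels appears, cell by cell, in the last step of Chang's proof. Our observation is that these two steps already make a complete proof.

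Section 2 states the theorem, characterizes its hypothesis and treats cross-study validation. Section 3 concerns ROC curves, and Section 4 comments on the scope of the argument. All proofs are given in the Appendix, and none relies on a result from the works cited.

## 2. THE PARTIAL ORDER THEOREM FOR CLASSIFIERS

Let the label $Y\in\{1,\dots,m\}$ have prior probabilities $p(i)$, and let the observation $X\in\mathbf R^d$ have density $f(x|i)$ given $Y=i$. The joint density of $(X,Y)$ is
$$h_i^o(x)=p(i)f(x|i).$$
For discrete observations, read the integrals below as sums.

A classifier is a measurable map $H:\mathbf R^d\to\{1,\dots,m\}$, and its error rate is $\mathrm{Err}(H)=P(H(X)\ne Y)$. Real functions $h_1,\dots,h_m$ are *rate functions* for $H$ if, for every $x$, the label $H(x)$ maximizes $i\mapsto h_i(x)$. Ties may be broken in any way.

**Definition 1** (Chang, 2020). *Write $\bar H\le H$ if $\bar H$ and $H$ admit rate functions $\{\bar h_i\}$ and $\{h_i\}$ such that, for all $x$ and all $i\ne j$,*
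$$h_i(x)\ge h_j(x)\ \text{ and }\ h_i^o(x)>h_j^o(x)\quad\Longrightarrow\quad \bar h_i(x)>\bar h_j(x).\tag{1}$$

Implication (1) holds vacuously when $i=j$, so it may be applied to any two labels.

**Theorem 1** (Chang, 2020). *If $\bar H\le H$, then $\mathrm{Err}(\bar H)\le\mathrm{Err}(H)$.*

The proof uses (1) for just one pair of labels at each $x$. The next proposition, which is not needed for Theorem 1, shows that this pair carries the entire content of Definition 1.

**Proposition 1.** *The relation $\bar H\le H$ holds if and only if*
$$h^o_{H(x)}(x)\le h^o_{\bar H(x)}(x)\quad\text{for every }x.\tag{2}$$

**Remark 1:** It follows that the relation is reflexive and transitive. Transitivity is not evident from Definition 1, because the middle classifier in a chain may use different rate functions in its two comparisons. The relation becomes antisymmetric once we identify classifiers that have the same function $x\mapsto h^o_{H(x)}(x)$.

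### 2.1. Cross-study validation

Consider $n\ge2$ equally weighted studies, and let $g_j(x,k)$ be the joint density of $(X,Y)$ in study $j$. In Chang's notation, $g_j(x,k)=p_{z_j}(k)f_{z_j}(x|k)$. Choose classifiers with
$$\bar H(x)\in\arg\max_k\sum_{i=1}^n g_i(x,k),\qquad H_j(x)\in\arg\max_k\sum_{i\ne j}g_i(x,k).$$
The analytic error rate of randomized cross-validation (RCV) is the error rate of $\bar H$ under the pooled density $n^{-1}\sum_j g_j$. That of cross-study validation (CSV) is the average error rate of $H_j$ on the omitted study $j$. Thus
$$e_{RCV}=1-\frac1n\sum_{j=1}^n\int g_j(x,\bar H(x))\,dx,\qquad e_{CSV}=1-\frac1n\sum_{j=1}^n\int g_j(x,H_j(x))\,dx.$$

**Theorem 2** (Chang & Geman, 2015, for $m=2$; Chang, 2020). *The two error rates satisfy $e_{CSV}\ge e_{RCV}$.*

Chang deduces this from Theorem 1. It also follows by subtracting the inequalities that define $\bar H$ and $H_j$. The same subtraction is familiar in learning theory, where it shows that the leave-one-out loss of an empirical risk minimizer is at least its training loss (see Mukherjee et al., 2006).

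## 3. THE PARTIAL ORDER THEOREM FOR FAMILIES OF CLASSIFIERS

Now take $m=2$ and write $P_i(A)=\int_A f(x|i)\,dx$. A *test function* is a measurable map $r:\mathbf R^d\to\mathbf R$. It defines a family $\{H_t\}$, where $H_t$ chooses class 1 exactly when $r(x)\ge t$. The false alarm rate of $H_t$ is $P_2(r\ge t)$, and its detection rate is $P_1(r\ge t)$. The reference test function is the likelihood ratio $r^o$. Like the other test functions it is taken to be real-valued, with $f(x|1)=r^o(x)f(x|2)$.

**Definition 2** (Chang, 2020). *For families with test functions $\bar r$ and $r$, write $\{\bar H_t\}\le\{H_t\}$ if, for all $u\ne v$,*
$$r(u)\ge r(v)\ \text{ and }\ r^o(u)>r^o(v)\quad\Longrightarrow\quad\bar r(u)>\bar r(v).\tag{3}$$

**Theorem 3** (Chang, 2020). *If $\{\bar H_t\}\le\{H_t\}$ and the thresholds $t,\bar t$ satisfy $P_2(\bar r\ge\bar t)=P_2(r\ge t)$, then $P_1(\bar r\ge\bar t)\ge P_1(r\ge t)$.*

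Like the arguments of Neyman & Pearson (1933) and Chang (2020), our proof works on the two sets where the classifiers disagree. It integrates over their product instead of constructing a constant that separates their likelihood ratios.

**Remark 2:** Finiteness of $r^o$ is implicit in Chang's proof, which treats the separating constant as finite. It cannot simply be dropped. On $\mathbf R$, take
$$f(x|1)=\tfrac12e^{-|x|},\qquad f(x|2)=e^x\mathbf 1\{x\le0\},\qquad r(x)=\bar r(x)=x,$$
so that $r^o(x)=\infty$ for $x>0$. Then (3) holds, and the thresholds $t=0$ and $\bar t=1$ both give false alarm rate zero. Nevertheless, $P_1(\bar r\ge1)=1/(2e)<1/2=P_1(r\ge0)$.

## 4. DISCUSSION

Proposition 1 explains why Theorem 1 has so short a proof. Although Definition 1 involves auxiliary rate functions and all pairs of classes, it says exactly that, at each observation, the label chosen by $\bar H$ is at least as probable as the label chosen by $H$.

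Chang (2020) raises the question of other error measures. The argument extends to any real cost $\ell(k,y)$ for predicting $k$ when the label is $y$. Replace $h_k^o(x)$ in (1) by $-\sum_y\ell(k,y)p(y)f(x|y)$. The integral of $h^o_{H(x)}(x)$ is then $-E\,\ell(H(X),Y)$, and the same proof orders the two risks. Losses that depend on the numerical scores, such as the hinge loss, are not covered.

## BIBLIOGRAPHY

Chang, L.-B. (2020). Partial order relations for classification comparisons. *The Canadian Journal of Statistics*, 48.

Chang, L.-B. & Geman, D. (2015). Tracking cross-validated estimates of prediction error as studies accumulate. *Journal of the American Statistical Association*, 110, 1239–1247.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Duda, R. O., Hart, P. E., & Stork, D. G. (2001). *Pattern Classification*, 2nd ed. Wiley.

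Mukherjee, S., Niyogi, P., Poggio, T., & Rifkin, R. (2006). Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 25, 161–193.

Neyman, J. & Pearson, E. S. (1933). On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society of London, Series A*, 231, 289–337.

## APPENDIX

**Proof of Theorem 1.** Fix $x$, and put $i=H(x)$ and $j=\bar H(x)$. Then $h_i(x)\ge h_j(x)$ and $\bar h_i(x)\le\bar h_j(x)$, so (1) forces $h_i^o(x)\le h_j^o(x)$. Since $h^o$ is the joint density of $(X,Y)$,
$$1-\mathrm{Err}(H)=\int h^o_{H(x)}(x)\,dx\ \le\ \int h^o_{\bar H(x)}(x)\,dx=1-\mathrm{Err}(\bar H).\qquad\blacksquare$$

**Proof of Proposition 1.** The first two sentences of the preceding proof show that $\bar H\le H$ implies (2). Conversely, assume (2). Fix $x$, suppress it from the notation, and put $a=H(x)$ and $b=\bar H(x)$. Define
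$$h_a=1,\qquad h_k=-h_k^o\quad(k\ne a),\qquad \bar h_k=2\cdot\mathbf 1\{k=b\}+\mathbf 1\{k=a\}.$$
The unique maximizers of $h$ and $\bar h$ are $a$ and $b$, respectively, so these are rate functions for $H$ and $\bar H$.

Suppose that $i\ne j$, $h_i\ge h_j$ and $h_i^o>h_j^o$. Then $j\ne a$, because $a$ is the unique maximizer of $h$. Also $i=a$, since otherwise $h_i=-h_i^o<-h_j^o=h_j$. By (2), $h_j^o<h_a^o\le h_b^o$, so $j\ne b$. Hence $\bar h_i\ge1>0=\bar h_j$, which verifies (1). ∎

**Proof of Theorem 2.** For every $x$ and $j$, the definitions of $\bar H$ and $H_j$ give
$$\sum_{i=1}^n g_i(x,\bar H(x))\ge\sum_{i=1}^n g_i(x,H_j(x)),\qquad \sum_{i\ne j}g_i(x,\bar H(x))\le\sum_{i\ne j}g_i(x,H_j(x)).$$
Subtracting yields $g_j(x,\bar H(x))\ge g_j(x,H_j(x))$. Integrate over $x$ and average over $j$ to obtain $1-e_{RCV}\ge1-e_{CSV}$. ∎

**Proof of Theorem 3.** Let $U=\{r\ge t,\ \bar r<\bar t\}$ and $V=\{r<t,\ \bar r\ge\bar t\}$. Equality of the false alarm rates means that $P_2(U)=P_2(V)=c$, say, and we must show that $P_1(U)\le P_1(V)$.

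For $u\in U$ and $v\in V$ we have $r(u)>r(v)$ and $\bar r(u)<\bar r(v)$, so (3) forces $r^o(u)\le r^o(v)$. Integrating this over $U\times V$ against $f(u|2)f(v|2)\,du\,dv$ gives
$$c\,P_1(U)\le c\,P_1(V).$$
If $c>0$, divide by $c$. If $c=0$, then $P_1(U)=\int_U r^o\,dP_2=0\le P_1(V)$. ∎
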